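# Active learning of stationary action profiles: a counterexample and a short proof of the corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Bemporad proposed a scheme in which an observer fits affine models to the private reactions of competing agents, and queries the feasible profile with the smallest fixed-point residual. Their main theorem asserts that, if the models converge and the limiting query problem has a unique solution, then queries and reactions converge to a stationary action profile. We show that this assertion is false as stated, already for two agents with constant reactions. We then give a short proof, based on compactness and Cesàro averaging, of what the original hypotheses do imply. In particular, the asserted conclusion holds if and only if the limiting model has a feasible fixed point, which is automatic when the limiting query is interior. If a projection is inserted in the query rule, the same proof gives the whole conclusion without this extra condition.

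**Index Terms:** Multi-agent systems, active learning, fixed points, generalized Nash equilibria.

## I. Introduction

An observer who wants to predict how a competitive interaction will settle often has access only to the agents' reactions. The method of Fabiani and Bemporad [1] alternates between fitting affine surrogates to those reactions and using the surrogates to choose the next query. Its guarantee, [1, Th. 4.5], is derived from four lemmas, a proposition, and results on parametric optimization.

We ask whether this guarantee has an elementary proof. At its stated strength it has no proof, because it is false. Its valid part has a proof of a few lines, which also identifies exactly the missing hypothesis.

### A. Motivating example: two agents with constant reactions

Two agents act in $[1,5]$, and each always replies $4$. The only stationary profile is $(4,4)$. The observer uses least squares with the minimum-norm tie-break suggested in [1].

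With no data the surrogates are zero, so the first query is $(1,1)$. Both agents reply $4$, and the minimum-norm affine fit is $s\mapsto 2s+2$. The next query therefore minimizes
$$
(y_1-2y_2-2)^2+(y_2-2y_1-2)^2
$$
over $[1,5]^2$. This cost is at least $\frac12(y_1+y_2+4)^2$ and equals $18$ at $(1,1)$, so $(1,1)$ is its unique minimizer. The same query, reply and fit now repeat forever. All the hypotheses of [1, Th. 4.5] hold, but the queries never approach the replies.

### B. Related work

The algorithm and its assumptions come from [1]. So does the plan of showing first that the queries converge and then that the limiting surrogates are exact at the limit [1, Prop. 4.4, Lemma 4.2]. We prove both facts from scratch. The noisy variant in [2] refers to [1, Th. 4.5] for its concluding step; its assumptions differ, and we do not examine it here. Krupa and Bemporad [3] query equilibria of a constrained surrogate game learned from preferences, without a convergence guarantee. That rule is the closest precedent we know for the one in §V-B. We know of no earlier counterexample to, or correction of, [1, Th. 4.5].

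Our tools are classical. Lemma 3.1(i) is a special case of Berge's maximum theorem [4], and Lemma 3.1(ii) is the usual uniform-convergence step in consistency proofs for estimators, as in [5]. That an adaptively fitted model may end up correct only at the decision it induces is familiar from Borkar and Varaiya [6]. Condition (b) of Corollary 4.3 is a block form of the P-matrix property [7], which plays a similar role for merit functions in complementarity problems [8]. Finally, §V-B adapts the reduction of games with shared constraints to variational inequalities [9].

### C. Summary of contributions and paper organization

After the setting (§II) and one elementary lemma (§III), we establish the following:

i) Under exactly the hypotheses of [1, Th. 4.5], we determine the limits of the queries and the reactions, and characterize when they coincide (Theorem 4.1).

ii) We disprove the original statement, with and without random initialization (Proposition 4.2).

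iii) We recover its conclusion under either of two conditions on the limit (Corollary 4.3), or after a change of query rule (Theorem 5.1).

All proofs are in the Appendix, and none uses a result of [1].

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\mathrm{col}(\cdot)$ stacks vectors. For a block vector $\boldsymbol x$ we write $\boldsymbol x=(x_i,\boldsymbol x_{-i})$, where $\boldsymbol x_{-i}$ collects the blocks other than $x_i$. Statement numbers for [1] refer to its arXiv version.

## II. Learning problem

Each agent $i\in\mathcal N=\{1,\dots,N\}$ controls $x_i\in\mathbb R^{n_i}$ and responds to the others through a private mapping $f_i:\mathbb R^{n-n_i}\to\mathbb R^{n_i}$, where $n=\sum_i n_i$. The feasible profiles form a known set $\Omega\subset\mathbb R^n$. Put $F(\boldsymbol x)=\mathrm{col}((f_i(\boldsymbol x_{-i}))_{i\in\mathcal N})$.

**Definition 2.1** (Stationary action profile). A profile $\boldsymbol x^\star\in\Omega$ is *stationary* if $F(\boldsymbol x^\star)=\boldsymbol x^\star$. □

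**Standing Assumption 2.2** (Mappings and constraints). The set $\Omega$ is a nonempty polytope. Each $f_i$ is continuous, and $(f_i(\boldsymbol x_{-i}),\boldsymbol x_{-i})\in\Omega$ for all $\boldsymbol x\in\Omega$. □

In [1, §II-A] the last requirement is worded for any given $\boldsymbol x_{-i}$. Since $\Omega$ is bounded, it can only apply to those $\boldsymbol x_{-i}$ that extend to a feasible profile; see also [1, Fig. 2].

The observer uses the surrogates
$$
\hat f_i(\boldsymbol x_{-i},\theta_i)=\Lambda_i\begin{bmatrix}\boldsymbol x_{-i}\\1\end{bmatrix},
$$
where $\theta_i\in\mathbb R^{p_i}$ lists the entries of $\Lambda_i$. With $\theta=\mathrm{col}((\theta_i)_{i\in\mathcal N})$, we write their stack as
$$
\hat F(\boldsymbol x,\theta)=L(\theta)\boldsymbol x+c(\theta).
$$

**Standing Assumption 2.3** (Training loss). Each loss $\ell_i:\mathbb R^{n_i}\times\mathbb R^{n_i}\to\mathbb R$ is continuous. For all $\boldsymbol x\in\Omega$ and $v\in\mathbb R^{n_i}$, we have $\ell_i(x_i,v)\ge0$, with equality if and only if $v=x_i$. □

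These are the standing assumptions of [1].

## III. Preliminary results

The following lemma lets us pass to the limit in both optimization steps of the algorithm.

**Lemma 3.1.** *Let $h:\Omega\times\mathbb R^q\to\mathbb R$ be continuous, let $\xi^k\to\tilde\xi$, and let $\boldsymbol y^k\in\Omega$.*

*(i) If $\boldsymbol y^k$ minimizes $h(\cdot,\xi^k)$ for all large $k$, and $\tilde{\boldsymbol y}$ is the only minimizer of $h(\cdot,\tilde\xi)$, then $\boldsymbol y^k\to\tilde{\boldsymbol y}$.*

*(ii) If $\boldsymbol y^k\to\tilde{\boldsymbol y}$, then $\frac1k\sum_{t=1}^k h(\boldsymbol y^t,\xi^k)\to h(\tilde{\boldsymbol y},\tilde\xi)$.* □

## IV. Active learning procedure and main results

### A. Algorithm description

Define the surrogate residual and its set of minimizers by
$$
r(\boldsymbol y,\theta)=\|\boldsymbol y-\hat F(\boldsymbol y,\theta)\|^2,\qquad
\mathcal M(\theta)=\operatorname*{argmin}_{\boldsymbol y\in\Omega}\,r(\boldsymbol y,\theta).
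$$
The procedure of [1] starts from $K_{\rm in}\ge0$ passive queries $\hat{\boldsymbol x}^t\in\Omega$, with replies $\boldsymbol x^t=F(\hat{\boldsymbol x}^t)$. For $k\ge K_{\rm in}$ it performs three steps:
$$
\theta_i^{k+1}\in\operatorname*{argmin}_{\xi\in\mathbb R^{p_i}}\ \sum_{t=1}^k\ell_i\big(x_i^t,\hat f_i(\hat{\boldsymbol x}_{-i}^t,\xi)\big)\quad\text{for all }i\in\mathcal N,\tag{1}
$$
$$
\hat{\boldsymbol x}^{k+1}=\text{the minimum-norm element of }\mathcal M(\theta^{k+1}),\tag{2}
$$
$$
\boldsymbol x^{k+1}=F(\hat{\boldsymbol x}^{k+1}).\tag{3}
$$
As in [1, Th. 4.5], problem (1) is solved globally and a fixed rule breaks ties. For $k=0$ the sum is empty, so the minimum-norm rule gives $\theta^1=0$.

### B. Asymptotic properties

The assertion of [1, Th. 4.5] is that (H) implies (C), where:

- **(H)** $\theta^k\to\tilde\theta$, and $\mathcal M(\tilde\theta)=\{\tilde{\boldsymbol x}\}$.
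- **(C)** $\|\hat{\boldsymbol x}^k-\boldsymbol x^k\|\to0$, and both sequences converge to the same stationary profile.

The correct statement is as follows.

**Theorem 4.1.** *Under (H),*
$$
\hat{\boldsymbol x}^k\to\tilde{\boldsymbol x},\qquad
\boldsymbol x^k\to F(\tilde{\boldsymbol x})=\hat F(\tilde{\boldsymbol x},\tilde\theta),\tag{4}
$$
*and hence*
$$
\lim_{k\to\infty}\|\hat{\boldsymbol x}^k-\boldsymbol x^k\|^2
=\|\tilde{\boldsymbol x}-F(\tilde{\boldsymbol x})\|^2
=\min_{\boldsymbol y\in\Omega}r(\boldsymbol y,\tilde\theta).\tag{5}
$$
*In particular, (C) holds if and only if $\hat F(\cdot,\tilde\theta)$ has a fixed point in $\Omega$.* □

The minimum in (5) can be positive. This is not an artifact of the tie-break, and random initialization does not prevent it.

**Proposition 4.2** ((H) does not imply (C)). *Let $\lambda>1$ and $b>2\lambda$. Consider two scalar agents with $\Omega=[1,b]^2$, squared loss, and $f_1=f_2=g$. In each of the following cases the standing assumptions and (H) hold, while $\hat{\boldsymbol x}^k=(1,1)$ and $\boldsymbol x^k=(2\lambda,2\lambda)$ for all $k>K_{\rm in}$.*

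*(i) The function $g:\mathbb R\to[1,b]$ is continuous with $g(1)=2\lambda$, $K_{\rm in}=0$, and ties are broken by minimum norm.*

*(ii) The function is $g(s)=\max\{1,\min\{\lambda(s+1),b\}\}$, and the tie-break is arbitrary. There are $K_{\rm in}\ge2$ passive queries, all in $[1,b/\lambda-1]^2$, and the first two differ in both coordinates.*

*In case (ii), neither limit is stationary.* □

For independent uniform passive queries on $\Omega$, case (ii) occurs with probability
$$
\left(\frac{b/\lambda-2}{b-1}\right)^{2K_{\rm in}}.
$$
For any fixed $K_{\rm in}\ge2$, this tends to $1$ as $\lambda\downarrow1$ and $b\to\infty$.

The next conditions exclude such behaviour. Both involve only $\Omega$ and the limiting surrogate.

**Corollary 4.3.** *Assume (H), and put $A=I-L(\tilde\theta)$. Then (C) holds in either of the following cases:*

*(a) $\tilde{\boldsymbol x}$ is an interior point of $\Omega\subset\mathbb R^n$.*

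*(b) For every $\boldsymbol v\ne0$, some block $i\in\mathcal N$ satisfies $v_i^\top(A^\top\boldsymbol v)_i>0$.* □

Summing over $i$ shows that (b) holds when $A+A^\top$ is positive definite, and in particular when $\hat F(\cdot,\tilde\theta)$ is a Euclidean contraction.

## V. Technical discussion and possible extensions

### A. Discussion on Theorem 4.1

The argument in [1] reaches (4). Its final paragraph then sets $r(\tilde{\boldsymbol x},\tilde\theta)=0$ on the grounds that the query problem is solved globally. A constrained global minimum need not be zero, and exactness of the surrogate at the single point $\tilde{\boldsymbol x}$ does not make it so. A zero minimum is mentioned in [1, §IV-A] to motivate the query rule, but it is not a hypothesis of the theorem.

The a posteriori test in [1, §V-A], positive definiteness of the Hessian $2A^\top A$, does not detect the failure. In Proposition 4.2 we have $\det A=1-\lambda^2\ne0$, so the test is passed. By (5), the optimal value of the query problem has to be checked as well.

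The proof of Theorem 4.1 uses no convexity, differentiability or selection rule. It therefore covers any compact $\Omega$, and any jointly continuous family of surrogates that can take a prescribed value at a prescribed point.

### B. Projected queries

The true reactions respect the constraints, whereas the affine surrogates ignore them. Let $\Pi$ be the Euclidean projection onto $\Omega$, and replace (2) with
$$
\hat{\boldsymbol x}^{k+1}\in\mathcal P(\theta^{k+1}),\qquad
\mathcal P(\theta)=\{\boldsymbol y\in\Omega:\boldsymbol y=\Pi(\hat F(\boldsymbol y,\theta))\}.\tag{6}
$$
Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. Thus $\mathcal P(\theta)$ is never empty. With $\mathcal P$ in place of $\mathcal M$, the assertion of [1, Th. 4.5] becomes true.

**Theorem 5.1.** *Consider the iteration (1), (6), (3). If $\theta^k\to\tilde\theta$ and $\mathcal P(\tilde\theta)=\{\tilde{\boldsymbol x}\}$, then (C) holds with limit $\tilde{\boldsymbol x}$.* □

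In the example of §I-A, the new queries are $(1,1)$, then $(5,5)$, and then $(4,4)$ forever. The price is computational: (6) is an affine variational inequality, not necessarily monotone, whereas (2) is convex. However, whenever $\min_\Omega r(\cdot,\theta^{k+1})=0$, the original query already satisfies (6).

The existence statement [1, Cor. 4.6] also survives, and needs no hypothesis on the algorithm.

**Proposition 5.2.** *Under Standing Assumption 2.2, a stationary profile exists.* □

## VI. Conclusion and outlook

Convergence of the parameters and uniqueness of the limiting query force the surrogates to be exact at that query. They do not force it to be stationary. For the original method, stationarity is equivalent to a vanishing limiting residual, while for projected queries it is automatic. As in [1], convergence of the parameters is a hypothesis, and we have not addressed conditions that guarantee it.

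## Appendix: Technical proofs

*Proof of Lemma 3.1.* (i) Let $\boldsymbol z$ be a cluster point of $\{\boldsymbol y^k\}$. Passing to the limit along a subsequence in $h(\boldsymbol y^k,\xi^k)\le h(\tilde{\boldsymbol y},\xi^k)$ gives $h(\boldsymbol z,\tilde\xi)\le h(\tilde{\boldsymbol y},\tilde\xi)$, so $\boldsymbol z=\tilde{\boldsymbol y}$. Since $\Omega$ is compact, $\boldsymbol y^k\to\tilde{\boldsymbol y}$.

(ii) Replacing $\xi^k$ by $\tilde\xi$ changes the average by at most $\max_{\boldsymbol y\in\Omega}|h(\boldsymbol y,\xi^k)-h(\boldsymbol y,\tilde\xi)|$. This tends to zero by uniform continuity on compact sets. What remains is the Cesàro mean of the sequence $h(\boldsymbol y^t,\tilde\xi)$, which converges to $h(\tilde{\boldsymbol y},\tilde\xi)$. ∎

*Proof of Theorem 4.1.* Lemma 3.1(i) with $h=r$ gives $\hat{\boldsymbol x}^k\to\tilde{\boldsymbol x}$. By continuity, $\boldsymbol x^k=F(\hat{\boldsymbol x}^k)\to F(\tilde{\boldsymbol x})$.

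Fix $i$, and put $h_i(\boldsymbol y,\xi)=\ell_i(f_i(\boldsymbol y_{-i}),\hat f_i(\boldsymbol y_{-i},\xi))$. Let $\xi^\circ$ describe the constant surrogate with value $f_i(\tilde{\boldsymbol x}_{-i})$. By (1),
$$
\frac1k\sum_{t=1}^k h_i(\hat{\boldsymbol x}^t,\theta_i^{k+1})\le\frac1k\sum_{t=1}^k h_i(\hat{\boldsymbol x}^t,\xi^\circ).
$$
Applying Lemma 3.1(ii) to both sides gives $h_i(\tilde{\boldsymbol x},\tilde\theta_i)\le h_i(\tilde{\boldsymbol x},\xi^\circ)$. Since $(f_i(\tilde{\boldsymbol x}_{-i}),\tilde{\boldsymbol x}_{-i})\in\Omega$, Standing Assumption 2.3 shows that the right side is zero, and then that $\hat f_i(\tilde{\boldsymbol x}_{-i},\tilde\theta_i)=f_i(\tilde{\boldsymbol x}_{-i})$. This proves (4).

Equation (5) follows because $\tilde{\boldsymbol x}$ minimizes $r(\cdot,\tilde\theta)$. By (4), conclusion (C) is equivalent to $F(\tilde{\boldsymbol x})=\tilde{\boldsymbol x}$. By (5), this means that $r(\cdot,\tilde\theta)$ vanishes somewhere in $\Omega$. ∎

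*Proof of Proposition 4.2.* The standing assumptions hold because $g$ is continuous with values in $[1,b]$ and the loss is the squared error. Let $\theta^\circ$ give both agents the surrogate $s\mapsto\lambda s+\lambda$. For $\boldsymbol y\in\Omega$, the inequality $u^2+w^2\ge\frac12(u+w)^2$ yields
$$
r(\boldsymbol y,\theta^\circ)\ \ge\ \tfrac12\big((\lambda-1)(y_1+y_2)+2\lambda\big)^2\ \ge\ 2(2\lambda-1)^2=r((1,1),\theta^\circ).
$$
The second inequality is strict unless $\boldsymbol y=(1,1)$. Hence $\mathcal M(\theta^\circ)=\{(1,1)\}$, and the reply to this query is $(2\lambda,2\lambda)$.

(i) Since $\theta^1=0$ and $r(\boldsymbol y,0)=\|\boldsymbol y\|^2$, the first query is $(1,1)$. Suppose the first $k\ge1$ queries all equal $(1,1)$. The cost in (1) of the surrogate $s\mapsto\alpha s+\beta$ is then $k(2\lambda-\alpha-\beta)^2$, whose minimum-norm minimizer is $(\lambda,\lambda)$. Thus $\theta^{k+1}=\theta^\circ$ and $\hat{\boldsymbol x}^{k+1}=(1,1)$, and the induction continues.

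(ii) On $[1,b/\lambda-1]$ we have $g(s)=\lambda s+\lambda$. Each agent's passive samples lie on this line and include two distinct abscissae. The line is therefore the only affine function with zero loss, and (1) returns $\theta^\circ$. The next query is $(1,1)$, which adds another sample on the same line, so the argument repeats indefinitely.

In both cases $\theta^k=\theta^\circ$ for all large $k$, so (H) holds. In case (ii), $g(s)>s$ on $[1,b)$, so neither $(1,1)$ nor $(2\lambda,2\lambda)$ is stationary. ∎

*Proof of Corollary 4.3.* Put $\boldsymbol e=F(\tilde{\boldsymbol x})-\tilde{\boldsymbol x}$. By Theorem 4.1, it suffices to show that $\boldsymbol e=0$. We have $r(\boldsymbol y,\tilde\theta)=\|A\boldsymbol y-c(\tilde\theta)\|^2$, and by (4) its gradient at $\tilde{\boldsymbol x}$ is $-2A^\top\boldsymbol e$.

(a) At an interior minimizer, $A^\top\boldsymbol e=0$. The square matrix $A$ is nonsingular, since otherwise a small step along its kernel would give a second minimizer. Thus $\boldsymbol e=0$.

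(b) For each $i$, the segment from $\tilde{\boldsymbol x}$ to $(\tilde x_i+e_i,\tilde{\boldsymbol x}_{-i})$ lies in $\Omega$ by Standing Assumption 2.2. Optimality along this segment gives $e_i^\top(A^\top\boldsymbol e)_i\le0$. As this holds for every $i$, condition (b) forces $\boldsymbol e=0$. ∎

*Proof of Theorem 5.1 and Proposition 5.2.* First, any $\boldsymbol x\in\Omega$ with $\boldsymbol x=\Pi(F(\boldsymbol x))$ is stationary. Indeed, for each $i$ the point $\boldsymbol z=(f_i(\boldsymbol x_{-i}),\boldsymbol x_{-i})$ lies in $\Omega$ and satisfies
$$
\|F(\boldsymbol x)-\boldsymbol z\|^2=\|F(\boldsymbol x)-\boldsymbol x\|^2-\|f_i(\boldsymbol x_{-i})-x_i\|^2.
$$
Since $\boldsymbol x$ is the point of $\Omega$ nearest to $F(\boldsymbol x)$, the last term is zero. Brouwer's theorem applied to $\Pi\circ F$ now proves Proposition 5.2.

For Theorem 5.1, the nonempty set $\mathcal P(\theta)$ is the set of minimizers over $\Omega$ of the continuous function $\|\boldsymbol y-\Pi(\hat F(\boldsymbol y,\theta))\|^2$. The proof of (4) used no property of $r$ except continuity, so (4) holds here too. Therefore
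$$
\tilde{\boldsymbol x}=\Pi(\hat F(\tilde{\boldsymbol x},\tilde\theta))=\Pi(F(\tilde{\boldsymbol x})).
$$
Thus $\tilde{\boldsymbol x}$ is stationary, and (4) gives (C). ∎
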